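# A Short Proof of Generalisation Bounds for RLHF under Reward Shift and Clipped KL Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) scores a policy using a learned reward, a clipped KL penalty and finitely many samples. Tang, Chen and He (2026) state two bounds on the resulting generalisation error: one for a fixed policy, and a PAC-Bayes bound for data-dependent policies. We give a shorter argument that treats a prompt and its $K$ rollouts as one observation. It proves (1) the *fixed-policy bound* in full, with a smaller sampling term, and (2) the *PAC-Bayes bound* with its factor $1+K^{-1/2}$ replaced by $8/\sqrt{63}<1.008$.

The second result implies the stated theorem whenever $K\le 16{,}001$. For larger $K$ it falls short of full strength, by less than $0.8\%$ of the sampling term. The original proof does not settle that range either, because it contains an inference that we show to be invalid. We also show that the statement for all $K$ would remove the $\log n$ term from the classical square-root PAC-Bayes inequality.

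## 1 Introduction

A policy post-trained by RLHF is judged by an empirical objective that differs from its target in three ways. The reward model was fitted on another distribution, the log ratio in the KL penalty is clipped, and expectations are replaced by averages over $n$ prompts with $K$ rollouts each. Tang, Chen and He (2026), hereafter TCH, bound the combined effect.

The first two differences are deterministic and take a few lines to control. Most of the work in TCH concerns the third. They introduce an infinite-rollout objective and analyse prompts and rollouts separately. Their PAC-Bayes proof then combines four one-sided events, optimising an exponential parameter for each. Two observations remove these steps.

*One stage of sampling suffices.* The average score of a prompt's rollouts lies in the same interval as a single score, and these averages are independent across prompts.

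*One exponential moment suffices.* An exponential moment of the squared deviation handles both signs and all posteriors on one event. It costs a factor slightly above one, which the discarded rollout term pays for unless $K$ is very large.

The table compares the sampling terms, omitting their common range factor.

| Setting | Stated by TCH | Proved here | Implies the TCH bound |
|---|---|---|---|
| Fixed policy | $(1+K^{-1/2})\sqrt{\frac{\log(4/\delta)}{2n}}$ | $\sqrt{\frac{\log(2/\delta)}{2n}}$ | always |
| All posteriors | $(1+K^{-1/2})\sqrt{\frac{\mathrm{KL}+\log(8/\delta)}{2n}}$ | $\frac{8}{\sqrt{63}}\sqrt{\frac{\mathrm{KL}+\log(8/\delta)}{2n}}$ | for $K\le16{,}001$ |

We neither prove nor refute the PAC-Bayes bound with its exact stated constants for $K>16{,}001$. Section 5.2 explains the obstacle.

## 2 Related Work

**Generalisation of post-training.** The setting, the target statements and the estimates for reward shift and clipping are due to TCH. Zhu, Alur and Kang (2026) treat verifiable rewards over a finite hypothesis class. They also separate prompts from rollouts and obtain the factor $1+K^{-1/2}$.

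**Square-exponential moments.** The PAC-Bayes technique used here is known. The approach goes back to McAllester (1999), and the moment inequality is a standard property of sub-Gaussian variables (Wainwright, 2019, Theorem 2.6). The closest argument is that of Hellström and Durisi (2021). They use this inequality, with parameter $1-1/n$, to repair a step in their own work like the one discussed in Section 5.2. Our simplification is to apply it to whole prompt blocks, with a parameter that reproduces the $\log(8/\delta)$ of TCH.

**The logarithmic term.** Maurer (2004) proves a PAC-Bayes inequality with confidence term $\log(2\sqrt n/\delta)$ and asks whether the dependence on $n$ can be eliminated. Foong et al. (2021) list this question, for the binary-KL form of the inequality, as open and trace it to Langford (2002).

## 3 Preliminaries

**RLHF.** Prompts have law $\rho$. The policies are $\pi_\theta$, $\theta\in\Theta$, and the reference policy is $\pi_{\mathrm{ref}}$. The target reward $r^\star$ and the learned reward $\hat r_\phi$ take values in $[0,1]$. With $\rho_{\mathrm{label}}$ the prompt law used for reward modelling, put
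$$
D_\theta(x,y)=\rho(x)\pi_\theta(y\mid x),\qquad
D_{\mathrm{train}}(x,y)=\rho_{\mathrm{label}}(x)\pi_{\mathrm{ref}}(y\mid x).
$$
The reward-model error and the coverage coefficient are
$$
L^{(2)}_{\mathrm{train}}(\phi)=\mathbb E_{D_{\mathrm{train}}}\big[(\hat r_\phi-r^\star)^2\big],\qquad
\mathcal C(\theta)=\sqrt{1+\chi^2(D_\theta\|D_{\mathrm{train}})}.
$$

**Clipped KL regularisation.** Fix $\beta,\tau>0$. Let $\ell_\theta=\log(\pi_\theta/\pi_{\mathrm{ref}})$, and let $\ell_\theta^\tau$ be $\ell_\theta$ clipped to $[-\tau,\tau]$. The score $\hat r_\phi-\beta\ell^\tau_\theta$ lies in $[-\beta\tau,1+\beta\tau]$, an interval of length
$$
c=1+2\beta\tau .
$$

**Generalisation.** The prompts $x_1,\dots,x_n$ are i.i.d. from $\rho$. For each $\theta$, given the prompts, the rollouts $y_{i,j}(\theta)\sim\pi_\theta(\cdot\mid x_i)$, $i\le n$, $j\le K$, are independent. The target and empirical objectives are
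$$
J^\star(\theta)=\mathbb E_{D_\theta}[r^\star-\beta\ell_\theta],\qquad
\widehat J(\theta)=\frac1{nK}\sum_{i=1}^n\sum_{j=1}^K(\hat r_\phi-\beta\ell_\theta^\tau)\big(x_i,y_{i,j}(\theta)\big).
$$
For a distribution $Q$ on $\Theta$, write $J^\star(Q)$ and $\widehat J(Q)$ for their $Q$-averages.

All quantities are taken to be jointly measurable in $\theta$ and the sample, as is implicit in TCH. Rollouts of different policies may be dependent in any way. The reward model and the prior $P$ on $\Theta$ are fixed independently of the sample, and $\delta\in(0,1)$.

**Definition 1 (Admissibility).** A parameter $\theta$ is *admissible* if $D_\theta\ll D_{\mathrm{train}}$, $\mathcal C(\theta)<\infty$ and $\mathbb E_{D_\theta}|\ell_\theta|<\infty$. A posterior is admissible if it is supported on admissible parameters.

These are Assumptions 1 and 3 of TCH. Their Assumption 2 holds automatically, since $L^{(2)}_{\mathrm{train}}(\phi)\le1$.

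**Target statements.** Define
$$
b(\theta)=\underbrace{\mathcal C(\theta)\sqrt{L^{(2)}_{\mathrm{train}}(\phi)}}_{\text{reward shift error}}
+\underbrace{\beta\,\mathbb E_{D_\theta}|\ell_\theta-\ell_\theta^\tau|}_{\text{KL clipping error}},
\qquad
\varepsilon(Q)=\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(8/\delta)}{2n}} .
$$
Theorem 1 of TCH states that, for each admissible $\theta$, with probability at least $1-\delta$,
$$
|\widehat J(\theta)-J^\star(\theta)|\le c\,(1+K^{-1/2})\sqrt{\frac{\log(4/\delta)}{2n}}+b(\theta). \tag{T1}
$$
Their Theorem 2 states that, with probability at least $1-\delta$, every admissible $Q$ satisfies
$$
|\widehat J(Q)-J^\star(Q)|\le c\,(1+K^{-1/2})\,\varepsilon(Q)+\mathbb E_Q b. \tag{T2}
$$

## 4 Main Results

Complete proofs for this section are in Appendix B.1.

### 4.1 Decomposing Generalisation Error

We split the error once, at the mean of the empirical objective. Define the normalised sampling error
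$$
Z(\theta)=\frac{2\sqrt n}{c}\big(\widehat J(\theta)-\mathbb E\widehat J(\theta)\big).
$$

**Lemma 1 (Error decomposition).** *For every admissible $\theta$,*
$$
|\widehat J(\theta)-J^\star(\theta)|\le\frac{c}{2\sqrt n}\,|Z(\theta)|+b(\theta).
$$

**Proof sketch.** The bias $\mathbb E\widehat J-J^\star$ is the mean reward error plus $\beta$ times the mean amount clipped. Cauchy–Schwarz transfers the reward error to $D_{\mathrm{train}}$.

### 4.2 Sampling Error Bound

**Lemma 2 (Sampling error bound).** *For every $\theta$, every $\lambda\in\mathbb R$ and every $s\in(0,1)$,*
$$
\mathbb E\,e^{\lambda Z(\theta)}\le e^{\lambda^2/2},
\qquad
\mathbb E\,e^{sZ(\theta)^2/2}\le\frac1{\sqrt{1-s}} .
$$

**Proof sketch.** Hoeffding's lemma for the $n$ per-prompt averages gives the first inequality. Averaging it over a Gaussian $\lambda$ gives the second.

### 4.3 Fixed-Policy Generalisation Bound

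**Theorem 1 (Fixed-policy bound).** *For each admissible $\theta$, with probability at least $1-\delta$,*
$$
|\widehat J(\theta)-J^\star(\theta)|\le c\sqrt{\frac{\log(2/\delta)}{2n}}+b(\theta).
$$
*In particular, (T1) holds for all $n$ and $K$.*

### 4.4 Data-Dependent PAC-Bayes Bound

**Theorem 2 (Data-dependent bound).** *For all $n$ and $K$, with probability at least $1-\delta$, every admissible $Q$ satisfies*
$$
|\widehat J(Q)-J^\star(Q)|\le \frac{8}{\sqrt{63}}\,c\,\varepsilon(Q)+\mathbb E_Q b .
$$
*In particular, (T2) holds for all $n$ and all $K\le16{,}001$.*

**Proof sketch.** At $s=63/64$, the second bound in Lemma 2 equals $8$. Apply Markov's inequality under the prior, then change measure to $Q$.

**Remark 1.** The same proof with $s=(1+K^{-1/2})^{-2}$ gives (T2) for every $K$, with the $8$ inside the logarithm replaced by
$$
\frac{\sqrt K+1}{\sqrt{2\sqrt K+1}} .
$$
For large $K$, the loss can therefore be taken as an additive $O(\log K)$ beside the KL term instead of a factor below $1.008$.

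## 5 Special Cases

Proofs for this section are in Appendix B.2. Theorems 1 and 2 do not depend on them.

### 5.1 Selection from a Finite Candidate Class

For checkpoint selection, no restriction on $K$ is needed.

**Corollary 1 (Finite class).** *Let $P$ be uniform on $M$ admissible parameters. With probability at least $1-\delta$, every $Q$ on these parameters satisfies*
$$
|\widehat J(Q)-J^\star(Q)|\le c\sqrt{\frac{\log M+\log(2/\delta)}{2n}}+\mathbb E_Qb .
$$

A point mass has $\mathrm{KL}(Q\|P)=\log M$. Hence (T2) holds for a data-selected checkpoint, whatever the value of $K$.

### 5.2 Very Many Rollouts per Prompt

In Appendix C.5 of TCH, Markov's inequality is applied for a fixed exponential parameter $\lambda$, and the resulting bound is then minimised over $\lambda$. The high-probability event depends on $\lambda$, while the minimiser depends on $\mathrm{KL}(Q\|P)$. The argument therefore does not produce one event valid for all $Q$. The following example shows that the conclusion of this inference can be false.

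**Proposition 1 (Moment bounds alone are insufficient).** *For every $R>0$ there are a prior $P$ and a bounded random function $Z$ with the following properties.*

1. *For all $\theta$ and $\lambda$, $\mathbb E e^{\lambda Z(\theta)}\le e^{\lambda^2/2}$.*
2. *For every outcome, some posterior $Q$ satisfies*
$$
\tfrac12(\mathbb E_QZ)^2=\mathrm{KL}(Q\|P)+\log\big(R\sqrt{2/\pi}\big).
$$

The function $Z$ in this example is not built from a shared i.i.d. sample, so it does not refute (T2). The next proposition shows what a proof of (T2) for all $K$ would have to deliver.

**Proposition 2 (The remaining range).** *Suppose (T2) is valid for all sufficiently large $K$. Let $P$ be a prior on a finite family of measurable functions $f_\theta:\mathcal X\to\{0,1\}$. Then, for all $\rho$, $n$ and $\delta$, with probability at least $1-\delta$, every $Q$ satisfies*
$$
\Big|\mathbb E_{\theta\sim Q}\Big[\frac1n\sum_{i=1}^nf_\theta(x_i)-\mathbb E_\rho f_\theta\Big]\Big|
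\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(8/\delta)}{2n}} . \tag{H}
$$

**Remark 2.** Inequality (H) is the square-root PAC-Bayes bound with Hoeffding's leading constant and no $\log n$ term. It is a weaker form of the conjectured inequality discussed in Section 2. We know of neither a proof nor a counterexample.

## 6 Practical Implications

**Budget allocation.** By minimising their sampling term under a prefill-and-decode budget, TCH obtain the rule $K^\star=\max\{1,(c_{\mathrm{prefill}}/c_{\mathrm{decode}})^{2/3}\}$. The sampling term of Theorem 1 is smaller for every $(n,K)$ and does not involve $K$. Under the same budget it is minimised at $K=1$. The $2/3$ power thus comes from the two-stage proof. Extra rollouts can still reduce variance, and the variance-based rule of TCH is unaffected.

## 7 Conclusions

Grouping each prompt with its rollouts reduces the sampling analysis to one application of Hoeffding's lemma. This proves the fixed-policy theorem of TCH in full. One application of Markov's inequality and a change of measure then prove their PAC-Bayes theorem for $K\le16{,}001$, and prove it within a factor $1.008$ for all $K$. Removing that last factor would establish (H).

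## References

- A. Y. K. Foong, W. P. Bruinsma, D. R. Burt and R. E. Turner. How tight can PAC-Bayes be in the small data regime? *NeurIPS*, 2021. arXiv:2106.03542.
- F. Hellström and G. Durisi. Corrections to "Generalization bounds via information density and conditional information density". *IEEE Journal on Selected Areas in Information Theory*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- J. Langford. *Quantitatively Tight Sample Complexity Bounds*. PhD thesis, Carnegie Mellon University, 2002.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
- K. Tang, Y. Chen and F. He. Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765, 2026.
- M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
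- Y. Zhu, R. Alur and D. Kang. Non-vacuous generalization bounds for reinforcement learning with verifiable rewards. arXiv:2607.14506, 2026.

## Appendix A: Definitions and Lemmas

For $Q\ll P$ with density $q$, set $\mathrm{KL}(Q\|P)=\mathbb E_Q\log q$ and $\chi^2(Q\|P)=\mathbb E_Pq^2-1$. Both are infinite otherwise.

Besides the inequalities of Markov, Jensen and Cauchy–Schwarz, we quote one result.

**Hoeffding's lemma** (Hoeffding, 1963). *If $W$ takes values in an interval of length $c$, then $\mathbb E e^{t(W-\mathbb EW)}\le e^{t^2c^2/8}$ for all $t\in\mathbb R$.*

## Appendix B: Proofs

### B.1 Main Results

**Proof of Lemma 1.** Each pair $(x_i,y_{i,j}(\theta))$ has law $D_\theta$. With $w=dD_\theta/dD_{\mathrm{train}}$,
$$
\mathbb E\widehat J(\theta)-J^\star(\theta)
=\mathbb E_{D_{\mathrm{train}}}\big[w\,(\hat r_\phi-r^\star)\big]+\beta\,\mathbb E_{D_\theta}[\ell_\theta-\ell^\tau_\theta].
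$$
Since $\mathbb E_{D_{\mathrm{train}}}w^2=\mathcal C(\theta)^2$, Cauchy–Schwarz bounds the absolute value of this expression by $b(\theta)$. The triangle inequality finishes the proof. ∎

**Proof of Lemma 2.** The variables
$$
W_i=\frac1K\sum_{j=1}^K(\hat r_\phi-\beta\ell_\theta^\tau)\big(x_i,y_{i,j}(\theta)\big),\qquad i=1,\dots,n,
$$
are independent, lie in an interval of length $c$, and have average $\widehat J(\theta)$. Hoeffding's lemma with $t=2\lambda/(c\sqrt n)$ gives
$$
\mathbb Ee^{\lambda Z(\theta)}=\prod_{i=1}^n\mathbb Ee^{t(W_i-\mathbb EW_i)}\le e^{nt^2c^2/8}=e^{\lambda^2/2}.
$$
Let $G$ be a standard normal variable independent of the sample. Integrating in either order,
$$
\mathbb Ee^{sZ(\theta)^2/2}=\mathbb Ee^{\sqrt s\,G Z(\theta)}\le\mathbb Ee^{sG^2/2}=(1-s)^{-1/2}. \qquad ∎
$$

**Proof of Theorem 1.** Lemma 2 with $\lambda=\pm u$ and Markov's inequality give $\Pr(|Z(\theta)|>u)\le2e^{-u^2/2}$. Take $u=\sqrt{2\log(2/\delta)}$ and apply Lemma 1. ∎

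**Proof of Theorem 2.** Put $s=63/64$ and $F(\theta)=sZ(\theta)^2/2$, a bounded function. By Lemma 2 and Tonelli's theorem, $\mathbb E\,\mathbb E_Pe^F\le8$. Hence the event
$$
\mathbb E_Pe^F\le8/\delta
$$
has probability at least $1-\delta$. This event does not involve $Q$.

Work on this event and take any admissible $Q$. We may assume that $\mathrm{KL}(Q\|P)$ and $\mathbb E_Qb$ are finite, since otherwise there is nothing to prove. With $q=dQ/dP$, Jensen's inequality gives
$$
\begin{aligned}
\frac s2\big(\mathbb E_Q|Z|\big)^2\le\mathbb E_QF
&=\mathrm{KL}(Q\|P)+\mathbb E_Q\log\frac{e^F}{q}\\
&\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F
\;\le\;2n\,\varepsilon(Q)^2 .
\end{aligned}
$$
Thus $\mathbb E_Q|Z|/(2\sqrt n)\le\varepsilon(Q)/\sqrt s$. Averaging Lemma 1 over $Q$ gives the stated bound.

Finally, $8/\sqrt{63}\le1+K^{-1/2}$ exactly when $K\le(63+8\sqrt{63})^2=16{,}001.75\ldots$ ∎

### B.2 Special Cases

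**Proof of Corollary 1.** Apply Theorem 1 to each candidate with $\delta/M$ in place of $\delta$. Take a union bound and average over $Q$. ∎

**Proof of Proposition 1.** Let $P$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $g$ be the standard normal density. Draw independently a uniform $A\in[R,2R]$, a uniform point $U$ on the circle, and a uniform sign $\sigma$. Let $I$ be the arc starting at $U$ of length $2Rg(A)$. This length is at most $2Rg(R)\le2g(1)<1$. Set
$$
Z(\theta)=\sigma A\,\mathbf 1\{\theta\in I\}.
$$
For each $\theta$ we have $\Pr(\theta\in I\mid A)=2Rg(A)$. Therefore
$$
\begin{aligned}
\mathbb Ee^{\lambda Z(\theta)}
&=1+\int_R^{2R}2g(a)(\cosh\lambda a-1)\,da\\
&\le1+\int_0^\infty2g(a)(\cosh\lambda a-1)\,da=e^{\lambda^2/2}.
\end{aligned}
$$
If $Q$ is uniform on $I$, then $|\mathbb E_QZ|=A$ and
$$
\mathrm{KL}(Q\|P)=-\log\big(2Rg(A)\big)=\frac{A^2}2-\log\big(R\sqrt{2/\pi}\big). \qquad ∎
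$$

**Proof of Proposition 2.** Take responses in $\{0,1\}$, a uniform reference policy, and $\rho_{\mathrm{label}}=\rho$. Let $\pi_\theta(\cdot\mid x)$ be the point mass at $f_\theta(x)$. Put $r^\star(x,y)=\hat r_\phi(x,y)=y$, $\tau=\log2$ and $\beta=1/K$.

Then $\mathcal C(\theta)=\sqrt2$, and $\ell_\theta=\ell_\theta^\tau=\log2$ almost surely under $D_\theta$. So every $\theta$ is admissible, $b(\theta)=0$, and
$$
\widehat J(\theta)-J^\star(\theta)=\frac1n\sum_{i=1}^nf_\theta(x_i)-\mathbb E_\rho f_\theta
$$
for every $K$.

By (T2), for all large $K$ the following event has probability at least $1-\delta$: inequality (H) holds for every $Q$ with its right-hand side multiplied by
$$
a_K=\Big(1+\frac{2\log2}{K}\Big)\big(1+K^{-1/2}\big).
$$
These events depend only on the prompts. Since $a_K\downarrow1$, they decrease to the event that (H) holds for every $Q$. That event therefore has probability at least $1-\delta$. ∎
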